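# The price of convexity in generalized linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmert and Szepesvári argued that the pseudo maximum likelihood estimator (pseudo-MLE) can be worse than least squares in generalized linear bandits. The first estimator solves a convex problem and the second does not. We ask whether any convex loss can close the gap, and show that none can without fitting polynomially many parameters.

Let the slope of the link lie in $[1/\kappa,1]$, let the dimension $d\ge2$ be fixed, and put $\bar\kappa=\min\{\kappa,\sqrt T\}$. Suppose the agent learns by minimizing adaptively chosen convex losses to polynomial precision, with $M\gtrsim\log^3T$ fitted parameters in total. Up to log factors, its minimax regret is
$$\sqrt T\,\max\Big\{\bar\kappa^{\frac{d-1}{d+3}},\ \bar\kappa^{\frac{d-1}{d+1}}M^{-\frac1{d+1}}\Big\}.$$
The pseudo-MLE attains this rate, so it is optimal among convex estimators. In contrast, $O(\log T)$ least squares fits remove the second term.

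## 1 Introduction

In a generalized linear bandit (GLB), arm $x\in\mathbb R^d$ has mean reward $\mu(x^\top\theta_*)$ for a known non-decreasing link $\mu$. There are two standard estimators of $\theta_*$. The pseudo-MLE minimizes a convex function and underlies most GLB algorithms. The least squares estimator (LSE) minimizes a function that is in general not convex.

Zimmert and Szepesvári [1] compared the two for links with a flat part. They gave a regret lower bound of order $T^{(d+1)/(d+3)}$ for all algorithms and sketched a matching LSE bound in a restricted setting. They also argued that, for $d=2$, Explore-then-Commit with the pseudo-MLE suffers regret $T^{3/4}$ rather than $T^{3/5}$.

That comparison involves one loss, fitted once to uniformly collected data, so it does not identify the cause of the gap. One could reweight the samples, change the loss, add features, or refit after looking at earlier fits. How much can be gained in these ways while every fit remains convex?

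We determine the answer up to log factors. The two ends of the trade-off are as follows.

| Access to the rewards | Regret for $\kappa\le\sqrt T$ | Regret for $\kappa=\infty$ |
|---|---|---|
| Convex fits with polylogarithmically many parameters | $\kappa^{\frac{d-1}{d+1}}\sqrt T$ | $T^{\frac d{d+1}}$ |
| Unrestricted, or $O(\log T)$ least squares fits | $\kappa^{\frac{d-1}{d+3}}\sqrt T$ | $T^{\frac{d+1}{d+3}}$ |

To reach the second row, a convex method needs about $\bar\kappa^{2(d-1)/(d+3)}$ parameters. On the hard instance this is one parameter per arm, which amounts to giving up the parametric model.

## 2 Problem setting and existing results

Let $B^d$ be the Euclidean unit ball, $d\ge 2$ and $T\ge3$. The agent knows a compact arm set $\mathcal X\subset B^d$ and a link in
$$\mathcal L_\kappa:=\Big\{\mu:[-1,1]\to[-1,1]\ \Big|\ \tfrac{z'-z}{\kappa}\le\mu(z')-\mu(z)\le z'-z\text{ for all }z\le z'\Big\},$$
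where $\kappa\in[2,\infty]$. We extend $\mu$ by constants outside $[-1,1]$ and write $f_\theta(x)=\mu(x^\top\theta)$. The parameter $\theta_*\in B^d$ is unknown.

Playing $X_t$ generates a reward $R_t=f_{\theta_*}(X_t)+\eta_t\in[-1,1]$. It is drawn independently from the distribution of that arm, which has mean $f_{\theta_*}(X_t)$. The regret is
$$\mathrm{Reg}(T):=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X}f_{\theta_*}(x)-f_{\theta_*}(X_t)\Big).$$

**Fits.** The agent sees the rewards only through fits, which it may request at any time. A *fit* consists of a dimension $m\ge1$, a nonempty compact convex set $W\subset B^m$, and a loss $\ell_t(w,r)$ for each past round that is 1-Lipschitz in $w\in W$. A *solver* of tolerance $\gamma\in(0,1)$ returns some $\hat w\in W$ with
$$\sum_t\ell_t(\hat w,R_t)\le\min_{w\in W}\sum_t\ell_t(w,R_t)+\gamma .$$
The fit is *convex* if every $\ell_t(\cdot,r)$ is convex. The agent has *budget* $M\ge1$ if the dimensions of its fits always sum to at most $M$. A regret guarantee must hold for every solver of the given tolerance.

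Nothing else is restricted. The losses may depend, measurably, on the arms played, on earlier outputs and on internal randomness. Data may be reused, and outputs may be processed arbitrarily. Regularizers can be included in the losses. Radii and Lipschitz constants that are polynomial in $T$ can be absorbed into $\gamma$, which enters our lower bounds only through
$$\Lambda:=\log(TM/\gamma).$$

**The two estimators.** For a nonempty set $J$ of rounds, the LSE minimizes $\sum_{t\in J}(f_\theta(X_t)-R_t)^2/4$ over $B^d$. The regularized pseudo-MLE $\hat\theta_J$ solves
$$h_J(\theta):=\theta+\sum_{t\in J}f_\theta(X_t)X_t=\sum_{t\in J}R_tX_t.$$
Equivalently, it minimizes $\|\theta\|^2/2+\sum_{t\in J}(b(X_t^\top\theta)-R_tX_t^\top\theta)$, where $\dot b=\mu$. Since $\|\hat\theta_J\|\le2T$, substituting $\theta=2Tw$ and dividing by $8T^2$ turns this into a convex fit of dimension $d$.

**The rate.** With $\bar\kappa=\min\{\kappa,\sqrt T\}$, define for $M\in[1,\infty]$
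$$A(M):=\max\Big\{\bar\kappa^{\frac{d-1}{d+3}},\ \big(\bar\kappa^{d-1}/M\big)^{\frac1{d+1}}\Big\},\qquad K(M):=\big(\bar\kappa/A(M)\big)^{\frac{d-1}2}.$$
Direct substitution gives
$$1\le A(M)\le\bar\kappa,\qquad A(M)^2=\max\{K(M),\,K(M)^2/M\}.\tag{1}$$
The positive constants $c,C$ may change from line to line. They depend only on $d$, and in Section 3.1 they are absolute.

**Existing results.** Filippi et al. [2] obtain regret $\tilde O(\kappa\sqrt T)$ with the pseudo-MLE. For logistic rewards and other bounded canonical exponential families, $\kappa$ can be removed from the leading term, even with few policy updates [3, 4]. In those models the noise variance is small wherever the link is flat, which we do not assume. Rajaraman et al. [5] prove lower bounds for regression oracles that promise only a small prediction error. That a few least squares fits suffice for finitely many arms is known from Simchi-Levi and Xu [6].

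Known limits of convex estimation concern asymptotic efficiency [7] and exact recovery [8] in linear regression, or bias under label noise [9]. Closest to our approach, Feldman, Guzmán and Vempala [10] turn statistical query algorithms into lower bounds for convex relaxations. Their argument requires a gap in the population objective. Our fits can resolve the empirical objective far below its sampling error.

Our information calculation follows the communication lower bounds of Shamir [11] and Braverman et al. [12]. General protocols for minimizing a convex sum in dimension $m$ use $\tilde O(m^2)$ bits per machine [13], so simulating one would lose a factor of $m$. The main new step is a determinant argument that gives the sharp linear dependence.

## 3 Lower bounds

We first bound what convex fits can reveal about a single good arm. We then embed that problem in a GLB.

### 3.1 Loss independent information bound

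Consider $K$ arms with rewards in $\{-1,1\}$. Fix $\epsilon\in(0,1/2]$ and an integer $1\le N\le T$. In environment $0$, all rewards have mean zero. In environment $j$, the first $N$ rewards of arm $j$ have mean $\epsilon$ and all others have mean zero. Let $P_j$ be the law of everything the agent sees in environment $j$.

**Theorem 1.** *There is a solver of tolerance $\gamma$ such that every agent with convex fits and budget $M$ satisfies*
$$\sum_{j=1}^K\mathrm{KL}(P_0\|P_j)\le C\epsilon^2N\min\{K,\,M\Lambda\}.$$

*Proof.* Rewards beyond the $N$-th pull of an arm have the same law in every environment. We reveal them and condition on them, and we also condition on the agent's randomness. The remaining rewards form a table $y\in\{-1,1\}^{N\times K}$, where $y_{ij}$ belongs to the $i$-th pull of arm $j$. Write $y_i$ for row $i$.

We will reveal a little more than the output of each fit, in such a way that the rows stay conditionally independent.

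**Step 1: the solver.** Consider a fit of dimension $m$. Extend each loss to a convex 1-Lipschitz function on $\mathbb R^m$ by $w\mapsto\min_{w'\in W}\{\ell_t(w',r)+\|w-w'\|\}$, and put
$$L(w)=\sum_t\ell_t(w,R_t)+T\operatorname{dist}(w,W).$$
This function is convex and $2T$-Lipschitz. The projection $\Pi_W$ does not increase it.

Set $\beta=\gamma/4$, $s=\beta/(T\sqrt m)$ and $\sigma=\beta/(N+1)$. For a standard Gaussian vector $Z$, write $\ell^s(w)=\mathbb E\,\ell(w+sZ)$. If $\ell$ is convex and 1-Lipschitz, then $\ell^s$ is smooth, convex and 1-Lipschitz, with
$$\ell\le\ell^s\le\ell+s\sqrt m,\qquad \nabla^2\ell^s\preceq I/s.$$

Let $F(w)=L^s(w)+\beta\|w\|^2/2$. The solver draws $\zeta_0,\dots,\zeta_N$ independently and uniformly from $\sigma B^m$ and sets $\zeta=\sum_i\zeta_i$. It returns $\Pi_Wv$, where
$$v=\arg\min_{w\in\mathbb R^m}\ F(w)+\zeta^\top w.$$
Since $\|\zeta\|\le\beta$, we have $\beta\|v\|^2/2+\zeta^\top v\ge-\beta/2$. Hence, for every $w\in W$,
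$$L(\Pi_Wv)\le L^s(v)\le F(w)+\zeta^\top w+\beta/2\le L(w)+2Ts\sqrt m+2\beta=L(w)+\gamma.$$
The solver therefore always meets the tolerance.

**Step 2: the law of one fit.** Given the earlier outputs, the requested fit and the arms played so far are known. We can thus write $F=F_0+\sum_{i=1}^NF_i$, where $F_i$ collects the smoothed losses whose rewards lie in row $i$. Then $F_i$ depends on $y$ only through $y_i$, and $F_0$ does not depend on $y$.

Define $g_i=\nabla F_i(v)+\zeta_i$ for $1\le i\le N$. The optimality condition $\zeta=-\nabla F(v)$ gives
$$\zeta_i=g_i-\nabla F_i(v)\quad(i\ge1),\qquad\zeta_0=-\nabla F_0(v)-\sum_{i\ge1}g_i.$$
Because $F$ is smooth and strongly convex, these equations define a diffeomorphism between $(v,g)$ and $(\zeta_0,\dots,\zeta_N)$. Replacing $\zeta_0$ by $\zeta$ makes the Jacobian block triangular, with absolute determinant $\det\nabla^2F(v)$. This change of variables is familiar from objective perturbation in differential privacy [14]. Given $y$, the density of $(v,g)$ is
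$$\frac{\mathbf 1\{\|\nabla F_0(v)+\sum_ig_i\|\le\sigma\}}{\operatorname{vol}(\sigma B^m)^{N+1}}\ \prod_{i=1}^N\mathbf 1\{\|g_i-\nabla F_i(v)\|\le\sigma\}\ \det\nabla^2F(v).\tag{2}$$

Only the determinant couples the rows. To separate them, write
$$\nabla^2F(v)=H_0(v)+\sum_{e}\sum_{r=\pm1}\mathbf 1\{y_e=r\}H_{e,r}(v),$$
where $e$ ranges over the table entries used so far. The matrices on the right do not depend on $y$, and by convexity they are positive semidefinite. Split each into rank-one terms using the columns of its square root. The Cauchy–Binet formula reads
$$\det\Big(\sum_kz_ka_ka_k^\top\Big)=\sum_{|U|=m}\det\big((a_k)_{k\in U}\big)^2\prod_{k\in U}z_k.$$
Here each $z_k$ is either $1$ or the indicator of a value of one entry. It follows that
$$\det\nabla^2F(v)=\sum_{Q\in\mathcal Q}c_Q(v)\mathbf 1\{y\in Q\},\qquad c_Q(v)\ge0,\tag{3}$$
where $\mathcal Q$ consists of the subcubes that fix at most $m$ of the used entries. In particular $|\mathcal Q|\le(2T+1)^m$.

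Draw $Q$ with probability proportional to its term in (3), and call $(v,g,Q)$ the *record* of the fit. Its density is (2) with the determinant replaced by $c_Q(v)\mathbf 1\{y\in Q\}$. A subcube is a product set, so this density is a product of factors that each involve at most one row.

Next we bound the density. The optimality condition gives $\|v\|\le D:=3T/\beta$, and $\|g_i\|\le T+\sigma\le D$. Relative to the uniform distribution on $(DB^m)^{N+1}\times\mathcal Q$, the record therefore has density at most
$$(2T+1)^m\,(D/\sigma)^{(N+1)m}\,(2T/s+\beta)^m\le e^{CNm\Lambda}.$$
Here we used $D/\sigma\le96T^2/\gamma^2$ and $2T/s+\beta\le9T^2\sqrt M/\gamma$.

**Step 3: all fits together.** Let $\tau$ be the sequence of records. It determines everything the agent sees, so it suffices to prove the theorem for the laws of $\tau$.

Let $\nu$ be the law of $\tau$ when each record is instead drawn from its uniform reference distribution. This law does not depend on $y$. Multiplying the conditional densities from Step 2 shows that the density $p(\tau\mid y)$ relative to $\nu$ factorizes over the rows and is at most $e^{CNM\Lambda}$.

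In environment $0$ the table is uniform. Consequently the rows are independent given $\tau$, and
$$I(y;\tau)\le\min\{NK\log2,\ \mathbb E_0\log p(\tau\mid y)\}\le CN\min\{K,M\Lambda\}.\tag{4}$$
Put $q_{ij}=\mathbb E_0[y_{ij}\mid\tau]$. Conditional independence gives
$$\frac{dP_j}{dP_0}(\tau)=\mathbb E_0\Big[\prod_i(1+\epsilon y_{ij})\ \Big|\ \tau\Big]=\prod_i(1+\epsilon q_{ij}).$$
We have $\mathbb E_0q_{ij}=0$, and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. Thus
$$\mathrm{KL}(P_0\|P_j)\le\epsilon^2\sum_i\mathbb E_0q_{ij}^2.$$
Pinsker's inequality gives $\mathbb E_0q_{ij}^2\le2I(y_{ij};\tau)$. Since the entries of $y$ are independent, $\sum_{i,j}I(y_{ij};\tau)\le I(y;\tau)$. Summing over $j$ and applying (4) completes the proof. □

The theorem already has a consequence for ordinary regression, proved in the appendix.

**Corollary 1.1.** *Let $\mu(z)=\max\{0,z-1/2\}$ and $M\Lambda\le cT$. There are a solver and a fixed design $x_1,\dots,x_T$ in the unit ball of dimension $O(\log T)$ such that every predictor $\hat f$ built from convex fits with budget $M$ has*
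$$\sup_{\theta_*}\ \mathbb E\,\frac1T\sum_t\big(\hat f(x_t)-f_{\theta_*}(x_t)\big)^2\ge\frac{c}{\sqrt{TM\Lambda}}.$$
*On the same design, one convex fit achieves $O(T^{-1/2})$ and one LSE achieves $O(\log^2T/T)$.*

The slow rate $T^{-1/2}$, familiar from GLM-tron [15], is thus optimal up to log factors among convex surrogates of polylogarithmic dimension solved to polynomial precision.

### 3.2 Regret bound for convex estimators

**Theorem 2.** *Let $\mu(z)=\max\{z-\frac12,\,(z-\frac12)/\kappa\}\in\mathcal L_\kappa$. For all $T,M,\gamma$ there are a finite arm set and a solver such that every agent with convex fits and budget $M$ suffers, for some $\theta_*\in B^d$,*
$$\mathrm{Reg}(T)\ge c\,A(M\Lambda)\sqrt T.$$

**Corollary 2.1.** *Let $\gamma\ge T^{-O(1)}$. Convex fits with a polylogarithmic budget have worst-case regret $\tilde\Omega(\bar\kappa^{\frac{d-1}{d+1}}\sqrt T)$. Regret $\tilde O(\bar\kappa^{\frac{d-1}{d+3}}\sqrt T)$ requires $M=\tilde\Omega(\bar\kappa^{\frac{2(d-1)}{d+3}})$.*

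*Proof.* The corollary follows by substitution. For the theorem we place the sphere packing of [1] inside a small cap. Write $A=A(M\Lambda)$ and $K_0=K(M\Lambda)$. For a small constant $c_0\le1/4$, set
$$K=\lceil16K_0\rceil,\qquad N=\lceil4T/K\rceil,\qquad\epsilon=\frac{c_0A}{\sqrt T},\qquad r=\frac{\bar\kappa}{4\sqrt T}.$$
By (1), $16\le K\le17K_0\le17T$. Hence $N\le\min\{T,21T/K\}$. Also $\epsilon\le r\le1/4$.

By comparing surface areas, a cap of diameter $\sqrt r$ on the unit sphere contains at least
$$c(r/\epsilon)^{(d-1)/2}=c(4c_0)^{-(d-1)/2}K_0$$
points at mutual distance at least $2\sqrt\epsilon$. For small $c_0$ we can therefore choose unit vectors $u_1,\dots,u_K$ with $4\epsilon\le\|u_i-u_j\|^2\le r$ for $i\ne j$. These are the arms, and the rewards lie in $\{-1,1\}$.

Under $\theta_j=(\frac12+\epsilon)u_j$, arm $j$ has mean $\epsilon$. For $i\neq j$,
$$u_i^\top\theta_j-\tfrac12=\epsilon-\tfrac12(\tfrac12+\epsilon)\|u_i-u_j\|^2\in[-r/2,0],$$
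so arm $i$ has mean in $[-1/(8\sqrt T),0]$.

Let $E_j$ be the event that arm $j$ is played at most $4T/K$ times, and consider first the environments of Theorem 1. At most $K/4$ of these events can fail together, so $\frac1K\sum_jP_0(E_j)\ge3/4$. Theorem 1 and (1) give, for small $c_0$,
$$\frac1K\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{Cc_0^2A^2}{\max\{K,K^2/(M\Lambda)\}}\le Cc_0^2\le\frac18.$$
By the inequalities of Pinsker and Jensen, $P_j(E_j)\ge1/2$ for some $j$.

This probability is unchanged if arm $j$ keeps mean $\epsilon$ after its $N$-th pull, because $E_j$ excludes any further pull. Now replace the zero means of the other arms by their means under $\theta_j$. The KL divergence between the full histories is at most $T/(8\sqrt T)^2=1/64$, so their total variation distance is at most $1/8$.

Under $\theta_j$, the event $E_j$ thus has probability at least $3/8$. On it, at least $3T/4$ rounds cost $\epsilon$ or more. Hence $\mathrm{Reg}(T)\ge9\epsilon T/32$. □

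With budget $T$ an agent can read every $\pm1$ reward. So the bound $cA(\infty)\sqrt T$ holds for all algorithms, and $\kappa=\infty$ recovers the exponent of [1].

**Remark 1.** Some limit on precision is necessary, since the exact minimizer of $\sum_t(w-3^{-t}R_t)^2$ encodes all $\pm1$ rewards in one number. The limit can also be imposed without an adversarial solver. Suppose the objectives are $T^{-O(1)}$-strongly convex, $M\le T$, and the agent sees exact minimizers plus Gaussian noise of variance $T^{-O(1)}$. For polynomially small $\gamma$, replacing the exact minimizers by our solver's outputs changes the law of the run by at most $1/8$ in total variation. The proof above then applies.

## 4 Upper bounds

We now show that Theorem 2 is tight for the pseudo-MLE and that the LSE avoids its second term. Both results use the same algorithm, and only the estimator changes.

**Restrictions.** We assume $\gamma\le T^{-6}$. The arm set $\mathcal X\subset B^d$ and the link $\mu\in\mathcal L_\kappa$ are arbitrary, and $\|\theta_*\|$ need not be known.

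### Results

**Theorem 3.** *For every $M\ge C\log^3T$, there is an agent with budget $M$ whose fits are all regularized pseudo-MLEs and whose regret satisfies*
$$\mathrm{Reg}(T)\le C\,A(M)\sqrt T\log^4T.$$

**Theorem 4.** *There is an agent that makes at most $C\log T$ fits, all of them LSEs, and whose regret satisfies*
$$\mathrm{Reg}(T)\le C\,\bar\kappa^{\frac{d-1}{d+3}}\sqrt T\log^2T.$$

### Proofs

We use two lemmas, both proved in the appendix.

**Step 1: estimating the means of finitely many arms.** One LSE estimates all the means at once. With the pseudo-MLE we pool arms into groups of size $G$, which saves fits and multiplies the squared error by $G$.

**Lemma 5.** *Fix a finite set $\mathcal Y$ of arms and play each of them $n$ times, where $n|\mathcal Y|\le T$. In each of the following cases, one can compute $\hat f$ such that with probability at least $1-T^{-2}$,*
$$\max_{x\in\mathcal Y}|\hat f(x)-f_{\theta_*}(x)|\le C\sqrt{G\log T/n}.$$

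*(a) $G=1$, using one LSE.*

*(b) $G$ is any positive integer, using at most $C\log T\,(|\mathcal Y|/G+\log T)$ pseudo-MLEs.*

To *measure* a set to accuracy $\alpha$ means to play each of its arms $\lceil CG\log T/\alpha^2\rceil$ fresh times and apply this lemma.

**Step 2: testing a parameter on few arms.** The next lemma combines barycentric spanners [16] with Dudley's approximation of convex bodies [17].

**Lemma 6.** *Let $\mathcal S\subset B^d$ be finite, $\theta_0\in B^d$ and $\rho,\Delta>0$. There are $\mathcal S_1,\mathcal S_2\subset\mathcal S$ with $|\mathcal S_1|\le d$ and $|\mathcal S_2|\le C(1+\rho/\Delta)^{(d-1)/2}$ such that the following holds for every $\theta$. If*
$$|x^\top(\theta-\theta_0)|\le\rho\ \text{ on }\mathcal S_1\qquad\text{and}\qquad|f_\theta-f_{\theta_0}|\le\Delta\ \text{ on }\mathcal S_2,$$
*then $|f_\theta-f_{\theta_0}|\le2\Delta$ on $\mathcal S$.*

**Step 3: the algorithm.** As in learning with membership queries [18], we test a central hypothesis and either certify it or shrink the set of candidates. The algorithm has parameters $A\in[1,\bar\kappa]$ and $G$, and it stops when $T$ rounds have been played.

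Start with a finite $1/T$-net $\mathcal S\subset\mathcal X$, with $V=B^d$ and with $\Delta=1$. While $\Delta\ge A/\sqrt T$, repeat the following at most $k_{\max}=\lceil3d\log(8\sqrt T)+\log_2T+1\rceil$ times.

1. Let $\theta_0$ be the centroid of $V$. Apply Lemma 6 with $\rho=\min\{2,\kappa\Delta/A\}$.
2. Measure $\mathcal S_1$ to accuracy $\Delta/(4A)$ with group size 1. Measure $\mathcal S_2$ to accuracy $\Delta/4$ with group size $G$.
3. If some estimate $\hat f(x)$ differs from $f_{\theta_0}(x)$ by more than twice its accuracy, pick one such estimate and intersect $V$ with $\{\theta:(\hat f(x)-f_{\theta_0}(x))\,x^\top(\theta-\theta_0)\ge0\}$.
4. Otherwise, delete from $\mathcal S$ every arm with $f_{\theta_0}(x)<\max_{\mathcal S}f_{\theta_0}-4\Delta$, and halve $\Delta$.

Afterwards, play any arm of $\mathcal S$.

*Analysis.* Put $K_0=(\bar\kappa/A)^{(d-1)/2}$. Inside the loop $\rho/\Delta\le2\bar\kappa/A$, so $|\mathcal S_2|\le CK_0$ always holds. All measurements are accurate except with probability $2k_{\max}T^{-2}$. That failure event and the initial discretization together cost at most $C$ regret, so assume that all measurements are accurate.

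In line 3, $f_{\theta_*}(x)-f_{\theta_0}(x)$ has the estimated sign and has magnitude greater than $1/(4\sqrt T)$. As $\mu$ is monotone and 1-Lipschitz, the same is true of $x^\top(\theta_*-\theta_0)$. No point of $B^d$ within distance $1/(4\sqrt T)$ of $\theta_*$ is ever removed. Hence $V$ always contains a ball of radius $1/(8\sqrt T)$.

By Grünbaum's theorem [19], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. There are therefore at most $3d\log(8\sqrt T)$ cuts. There are at most $\log_2T+1$ halvings, so the cap $k_{\max}$ does not end the loop early.

In line 4, we have $|f_{\theta_*}-f_{\theta_0}|\le\Delta/A$ on $\mathcal S_1$, and so $|x^\top(\theta_*-\theta_0)|\le\rho$ there. We also have $|f_{\theta_*}-f_{\theta_0}|\le\Delta$ on $\mathcal S_2$. By Lemma 6, $f_{\theta_0}$ is accurate to $2\Delta$ on $\mathcal S$. The best arm of the net therefore survives, and every survivor is within $8\Delta$ of it. After the halving this bound is $16\Delta$, which also holds initially.

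An iteration takes at most $C(A^2+K_0G)\log T/\Delta^2$ rounds, each costing at most $16\Delta$, and $\Delta\ge A/\sqrt T$. The rounds after the loop cost at most $16A\sqrt T$ in total. Summing over the iterations gives
$$\mathrm{Reg}(T)\le C\Big(A+\frac{K_0G}{A}\Big)\sqrt T\log^2T.\tag{5}$$

*Proof of Theorem 3.* Take $A=A(M)$ and use Lemma 5(b). For a constant $C_1$, the dimensions of all fits always sum to at most $C_1(K_0\log^2T/G+\log^3T)$. This is at most $M$ if
$$M\ge2C_1\log^3T\qquad\text{and}\qquad G=\lceil2C_1K_0\log^2T/M\rceil.$$
By (1), $K_0G\le K_0+2C_1K_0^2\log^2T/M\le CA^2\log^2T$. Insert this into (5). □

*Proof of Theorem 4.* Take $A=A(\infty)$ and $G=1$, and use Lemma 5(a). There are at most $2k_{\max}$ fits. By (1), $K_0=A^2$, so (5) gives the claim. □

## 5 Discussion

The gap observed in [1] has two causes. Take $d=2$ and $\kappa=\infty$. Adaptive sampling with polylogarithmically many pseudo-MLE fits improves the exponent $3/4$ reported there to $2/3$. The remaining distance to $3/5$ is due to convexity itself, and closing it takes about $T^{1/5}$ fitted parameters, whatever the loss.

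The lower bound concerns how the data are summarized and makes no claim about running time. It applies to batched and rarely refitting algorithms. It imposes no extra cost on an algorithm that refits in every round. Our upper bounds use searches that are exponential in $d$.

Two questions remain open.

- What are the exact exponents for a constant number of pseudo-MLE fits? Theorem 2 covers this range, but Theorem 3 does not.
- What is the trade-off when $d$ grows with $T$? Theorem 1 is dimension free, but the constants in our geometric arguments are not.

## 6 Appendix

### Proof of Lemma 5

Let $\Theta\subset B^d$ be a $1/T$-net with $|\Theta|\le(3T)^d$.

**(a)** Let $\delta_\theta$ be the vector with entries $f_\theta(X_t)-f_{\theta_*}(X_t)$ over the rounds in question. The solver's output $\hat\theta$ satisfies
$$\|\delta_{\hat\theta}\|^2\le2\eta^\top\delta_{\hat\theta}+4\gamma.$$
Put $u=\sqrt{2\log(|\Theta|T^2)}$. By Hoeffding's inequality, with probability at least $1-T^{-2}$ we have $\eta^\top\delta_\theta\le u\|\delta_\theta\|$ for all $\theta\in\Theta$.

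Some $\theta\in\Theta$ has $\|\delta_\theta-\delta_{\hat\theta}\|_1\le1$. Since $|\eta_t|\le2$, we get $\eta^\top\delta_{\hat\theta}\le u(\|\delta_{\hat\theta}\|+1)+2$. Solving the resulting quadratic inequality gives, with an absolute constant,
$$\|\delta_{\hat\theta}\|^2\le Cd\log T.\tag{6}$$
Each arm appears $n$ times in this sum, so $\hat f=f_{\hat\theta}$ has the required accuracy.

**(b)** The pseudo-MLE objective is 1-strongly convex, so the solver's output lies within $4T\sqrt\gamma\le4T^{-2}$ of $\hat\theta_J$. The map $h_J$ is $2T$-Lipschitz. Applying it to the output therefore gives $\sum_{t\in J}R_tX_t$ up to an error of norm at most $8/T$.

On arms with $\|x\|\le1/T$, every $\theta\in\Theta$ predicts the mean to within $2/T$, which is sufficient. Sort the other arms into dyadic shells $r/2<\|x\|\le r$, where $1/T<r\le1$. Split each shell into as few groups of size at most $G$ as possible. The number of groups is at most $\min\{T,\ |\mathcal Y|/G+\log_2T+1\}$.

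From each group draw $q=\lceil\log_2(2|\Theta|T^3)\rceil$ independent, uniformly random subsets. For each nonempty subset $U$, fit the pseudo-MLE to the rounds in which an arm of $U$ was played. Let $Z_U$ be the resulting approximation of $\sum R_tX_t$, with $Z_\emptyset=0$, and let $r_U$ be the outer radius of the shell. This uses the stated number of fits. Define
$$\Psi(\theta)=\max_U\frac1{r_U}\Big\|\frac{Z_U}n-\sum_{x\in U}f_\theta(x)x\Big\|,\qquad\tilde\theta\in\arg\min_{\theta\in\Theta}\Psi(\theta),\qquad \hat f=f_{\tilde\theta}.$$

Apply Hoeffding's inequality to each coordinate and each of the at most $qT$ subsets. With probability at least $1-T^{-2}/2$,
$$\Psi(\theta_*)\le\alpha:=C\sqrt{G\log T/n},$$
where we absorbed the numerical error $8/(Tnr_U)\le8/n$. Moving from $\theta_*$ to the nearest point of $\Theta$ changes $\Psi$ by at most $|\mathcal Y|/T\le1/n$. Hence $\Psi(\tilde\theta)\le2\alpha$. Writing $a_x(\theta)=(f_\theta(x)-f_{\theta_*}(x))x$, we obtain
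$$\Big\|\sum_{x\in U}a_x(\tilde\theta)\Big\|\le3r_U\alpha\qquad\text{for every drawn subset }U.\tag{7}$$

Now fix $\theta\in\Theta$ and a group, and let $a$ be the longest vector $a_x(\theta)$ in that group. Condition on the membership of all other arms in a random subset. The two possible subset sums differ by $a$, so at least one has norm at least $\|a\|/2$.

By a union bound, except with probability $|\Theta|T2^{-q}\le T^{-2}/2$, every $\theta\in\Theta$ and every group have a drawn subset whose sum is this large. Applying this to $\tilde\theta$ and using (7) gives $\|a_x(\tilde\theta)\|\le6r\alpha$ throughout a shell of radius $r$. Since $\|x\|>r/2$, we conclude that $|f_{\tilde\theta}(x)-f_{\theta_*}(x)|\le12\alpha$. □

### Proof of Lemma 6

Let $k=\dim\operatorname{span}\mathcal S$. The case $k=0$ is trivial. Otherwise, let $\mathcal S_1=\{e_1,\dots,e_k\}\subset\mathcal S$ span a parallelepiped of maximal volume. By Cramer's rule, every $x\in\mathcal S$ equals $\sum_ia_i(x)e_i$ with $|a_i(x)|\le1$.

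For $u\in B^k$, define
$$\phi_x(u)=\mu\big(x^\top\theta_0+\sqrt d\,\rho\,a(x)^\top u\big)-\mu(x^\top\theta_0).$$
This function is $d\rho$-Lipschitz. If $\theta$ satisfies the condition on $\mathcal S_1$, then the vector $u$ with entries $e_i^\top(\theta-\theta_0)/(\sqrt d\rho)$ lies in $B^k$, and $\phi_x(u)=f_\theta(x)-f_{\theta_0}(x)$.

Since $\mu$ is continuous and monotone, $H_x=\{u\in B^k:|\phi_x(u)|\le\Delta\}$ is compact and convex and contains $0$. Let $P=\bigcap_{x\in\mathcal S}H_x$, and let $\Pi$ be the projection onto $P$. It suffices to choose $\mathcal S_2$ so that every point of $\bigcap_{x\in\mathcal S_2}H_x$ lies within $\Delta/(d\rho)$ of $P$.

Put $r=\min\{1/2,\sqrt{\Delta/(2d\rho)}\}$. Take an $r$-net $\mathcal N$ of the sphere of radius 2 in $\mathbb R^k$, with $|\mathcal N|\le Cr^{-(k-1)}$. For $z\in\mathcal N$, the open ball of radius $\|z-\Pi z\|$ around $z$ misses $P$. By Helly's theorem, it already misses the intersection of at most $k+1$ of the sets $H_x$. Let $\mathcal S_2$ collect these arms over all $z\in\mathcal N$. It has the required size.

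The point $\Pi z$ is also the point nearest to $z$ in that intersection of at most $k+1$ sets. Therefore
$$(z-\Pi z)^\top(u-\Pi z)\le0\qquad\text{for all }z\in\mathcal N,\ u\in\bigcap_{x\in\mathcal S_2}H_x.\tag{8}$$

Take such a point $u\notin P$ and write $u=v+t\xi$, where $v=\Pi u$, $t>0$ and $\|\xi\|=1$. The ray from $v$ in direction $\xi$ meets the sphere of radius 2 at $z=v+\lambda\xi$, where $\lambda\ge1$ and $\Pi z=v$.

Choose $z'\in\mathcal N$ within distance $r$ of $z$, and put $v'=\Pi z'$. Both $\Pi$ and $\mathrm{Id}-\Pi$ are 1-Lipschitz. Hence $\|v-v'\|\le r$ and $z'-v'=\lambda\xi+e$ with $\|e\|\le r$. Moreover, $\xi^\top(v-v')\ge0$ because $v'\in P$. Now (8) gives
$$0\ge(\lambda\xi+e)^\top(t\xi+v-v')\ge(\lambda-r)t-r^2.$$
Thus $t\le2r^2\le\Delta/(d\rho)$. □

### Proof of Corollary 1.1

For a small absolute constant $c_1$, put
$$N=\big\lfloor c_1\sqrt{T/(M\Lambda)}\big\rfloor,\qquad K=\lfloor T/N\rfloor.$$
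If $M\Lambda\le c_1^2T$, then $N\ge1$ and $K\ge T/(2N)$.

In dimension $d=\lceil16\log T\rceil$, two independent normalized sign vectors have inner product above $1/2$ with probability at most $T^{-2}$. So there are unit vectors $u_1,\dots,u_K$ with pairwise inner products at most $1/2$. The design contains each of them $N$ times and is filled up with zero vectors. Rewards lie in $\{-1,1\}$.

The parameters $0$ and $u_j$ produce environments $0$ and $j$ of Theorem 1 with $\epsilon=1/2$, where the zero vector counts as one further arm. For some $j\le K$,
$$\mathrm{KL}(P_0\|P_j)\le CNM\Lambda/K\le2Cc_1^2\le1/8.$$
Pinsker's inequality gives
$$P_0\big(\hat f(u_j)\ge\tfrac14\big)+P_j\big(\hat f(u_j)<\tfrac14\big)\ge\tfrac34.$$
Under one of the two parameters, the risk is thus at least $\frac38\cdot\frac1{16}\cdot\frac NT$. This is the claimed lower bound.

The bound for the LSE is (6). For the convex fit, minimize $\frac12\sum_t(b(x_t^\top\theta)-R_tx_t^\top\theta)$ over $B^d$. Since $\mu$ is monotone and 1-Lipschitz,
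$$b(z')-b(z)-\mu(z)(z'-z)\ge\tfrac12(\mu(z')-\mu(z))^2.$$
Comparing the output $\hat\theta$ with $\theta_*$ gives
$$\tfrac12\sum_t\big(f_{\hat\theta}(x_t)-f_{\theta_*}(x_t)\big)^2\le2\gamma+2\Big\|\sum_t\eta_tx_t\Big\|.$$
The last norm has expectation at most $\sqrt T$, so the risk is at most $8/\sqrt T$. □
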